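# Exact Approximation and Communication Limits of Thresholded Continuous Greedy and of Waste-Free Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In server-assisted submodular maximization, $N$ agents select elements from their own partitions and pay for every element they upload. The Adaptive Thresholded Continuous Greedy method (*ATCG*) of Rostami and Kia has the guarantee $1-e^{-\bar\tau}$, where $\bar\tau=\max\{\tau,1-c\}$, $\tau$ is its threshold and $c$ is the curvature. We determine how far its analysis can be improved. With $a=\bar\tau+c-1$, the worst-case ratio of *ATCG* is exactly $\bar\tau(1-e^{-a})/a$. For $1-c<\tau<1$, its worst-case number of uploads is $(1+o(1))N^2/\ln(c/a)$ if $c<1$ and $\Theta(N^2/(1-\tau))$ if $c=1$. We then prove a lower bound for all deterministic protocols, allowing unlimited numerical messages and any adaptive order of the agents. A protocol that discards only $o(N)$ uploads cannot beat $1-c/2$ asymptotically, and $N$ uploads attain this ratio. With $\kappa$ selections per agent, the limit becomes $1-c(1+1/\kappa)^{-\kappa}$.

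## I. Introduction

Sensor placement, data summarization and task allocation often ask a team of agents to maximize a monotone submodular function, with each agent choosing from its own candidates. The *Sequential Greedy (SG)* algorithm attains half of the optimum and reveals only the elements it selects [2]. The *Continuous Greedy (CG)* algorithm attains $1-1/e$ [3], but every element that receives fractional mass must be shared with the team.

Rostami and Kia [1] proposed *ATCG* to reduce this cost. Each agent keeps an active set and uploads a new element only when all active gradients fall below a fraction $\tau$ of its best gradient. They prove the ratio $1-e^{-\max\{\tau,1-c\}}$. They also show that only $N$ elements are uploaded when $\tau\le1-c$, and single out $\tau=1-c$ as Pareto-optimal.

Three questions remain. Is the ratio tight? How many uploads can occur when $\tau>1-c$? What is the best ratio of any method that, like *ATCG* at $\tau=1-c$, uploads only what it selects?

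*Statement of contribution*: We answer the first two questions, and the third for deterministic protocols.

1. Theorem III.1 gives the exact ratio of *ATCG* for every $\tau$ and $c$. The bound of [1] is tight for $c=1$ and for no smaller curvature.
2. Theorem III.2 gives its worst-case communication, with the leading constant when $c<1$. For $\tau<1$, the cost is bounded independently of the ground set and the number of steps. It becomes quadratic in $N$ as soon as $\tau>1-c$.
3. Theorem III.3 shows that the best deterministic ratio without discarded uploads tends to $1-c/2$. At the same cost, *ATCG* attains only $1-c$. The theorem also covers larger budgets.

*Related work*: Conforti and Cornuéjols [4] proved the curvature bound $1/(1+c)$ for SG, and Vondrák [5] proved $(1-e^{-c})/c$ for CG. The latter is the case $\tau=1$ of our guarantee. Our tight example uses geometrically decreasing decoys, as in [4]. Sviridenko, Vondrák and Ward [6] obtained the optimal polynomial-query ratio $1-c/e$ by splitting off a modular part. We use their splitting and the time-weighted potentials of Feldman [7]. Our Algorithm 2 follows the weighted greedy rules of [8], [9]; the contribution of Theorem III.3 is the lower bound.

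The caching rule of *ATCG* resembles lazy conditional gradients [10]. The recent Poisson process of [11] attains $(1-\varepsilon)(1-1/e)$ with $N\ln(1/\varepsilon)$ expected swaps. The quadratic cost found here is therefore specific to *ATCG*.

Earlier impossibility results for agents with limited information prescribe the order in which the agents act [12]–[14], as do online lower bounds [15], [16]. Our protocols choose the order adaptively, in the spirit of priority algorithms [17], after inspecting every agent's local objective. The constant $(1+1/\kappa)^{-\kappa}$ also governs deterministic online $b$-matching [16], and our adversary is in the spirit of the triangular instances used there.

## II. Problem Definition

The ground set is the disjoint union $\mathcal P=\bigcup_{i=1}^N\mathcal P_i$, with $|\mathcal P_i|\ge\kappa$. A set is *feasible* if it has at most $\kappa$ elements in each $\mathcal P_i$. As in the main text of [1], *ATCG* is studied for $\kappa=1$.

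The utility $f$ is monotone and submodular with $f(\emptyset)=0$, and $\mathrm{OPT}$ is its largest feasible value. Write $f(j\mid S)=f(S\cup\{j\})-f(S)$ and $f_j=f(\{j\})$. The *curvature* is at most $c$ if $f(j\mid S)\ge(1-c)f_j$ whenever $j\notin S$. In that case, set

$$
\ell_j=(1-c)f_j,\qquad \ell(S)=\sum_{j\in S}\ell_j,\qquad h=f-\ell .
$$

The function $h$ is monotone and submodular, and $h\le cf$.

Let $F,L,H$ be the multilinear extensions of $f,\ell,h$. Thus $F(\mathbf x)=\mathbb E f(R)$, where $R$ contains each $j$ independently with probability $x_j$. The gradient

$$
\partial_jF(\mathbf x)=\mathbb E\big[f(R\cup\{j\})-f(R\setminus\{j\})\big]
$$

lies in $[\ell_j,f_j]$ and is nonincreasing in $\mathbf x$. Every convex combination $\mathbf x$ of feasible indicator vectors can be rounded to a feasible subset $S$ of its support with $f(S)\ge F(\mathbf x)$ [3].

### A. Server-Assisted Protocols

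The server holds the set $E$ of uploaded elements, initially empty. Agent $i$ can evaluate $f$ on all subsets of $E\cup\mathcal P_i$. The collection of these values over all agents is the *view*.

A *deterministic protocol* knows $c$ and the partition. Based on the views so far, it either uploads one more element or stops and returns a feasible $S\subseteq E$. Its *communication* is $|E|$ and its *waste* is $|E\setminus S|$. Computation and numerical messages are free. Requiring $S\subseteq E$ does not affect waste, since the output can be uploaded at the end.

Algorithm 1 recalls *ATCG*. Write $g_j(t)=\partial_jF(\mathbf x(t))$ and $M_i(t)=\max_{j\in\mathcal P_i}g_j(t)$.

> **Algorithm 1: *ATCG* [1], with threshold $\tau\in(0,1]$ and horizon $T$**
>
> Start with $\mathbf x=\mathbf 0$ and $\mathcal A_i=\emptyset$. At each time $t=0,\frac1T,\dots,1-\frac1T$, all agents do the following in parallel.
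>
> 1. If $\mathcal A_i=\emptyset$ or $\max_{j\in\mathcal A_i}g_j(t)<\tau M_i(t)$, add the inactive element of largest gradient to $\mathcal A_i$ and upload it.
> 2. Raise by $1/T$ the coordinate of the active element of largest gradient.
>
> Round $\mathbf x(1)$.

**Assumption 1** (Exact gradients). As in the approximation analysis of [1], gradients are exact and the numerical safeguard in the progress ratio is omitted. Ties follow the listed order of each partition. We keep $T$ finite and interpolate $\mathbf x(t)$ linearly between steps. □

## III. Tight Guarantees and Lower Bounds

Throughout, let

$$
\bar\tau=\max\{\tau,1-c\},\qquad a=\bar\tau+c-1,\qquad
\rho(\tau,c)=\bar\tau\int_0^1e^{-as}\,ds .
$$

Thus $\rho=\bar\tau(1-e^{-a})/a$ if $a>0$, and $\rho=1-c$ if $a=0$.

### A. Exact Performance of *ATCG*

An element is activated only when it has the largest gradient in its partition. This gives information beyond the threshold test, recorded in the middle inequality below.

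**Lemma III.1** (Progress in one step). *Let $\mathbf v$ indicate the elements raised at time $t$, and let $M=\sum_iM_i(t)$. Then*

$$
\mathbf v^\top\nabla F(\mathbf x(t))\ge\bar\tau M,\qquad
L(\mathbf v)\ge(1-c)M,\qquad
M\ge \mathrm{OPT}-H(\mathbf x(t)).
$$

*Proof.* After step 1, some active gradient of agent $i$ is at least $\tau M_i(t)$. Its first active element maximizes $f_j$, so that element's gradient is at least $(1-c)M_i(t)$. This proves the first inequality, which is from [1].

If $j\in\mathcal P_i$ was activated at time $s\le t$, then $f_j\ge g_j(s)=M_i(s)\ge M_i(t)$. This proves the second.

For an optimal set $O$, monotonicity and submodularity give $\sum_{o\in O}\partial_oH(\mathbf x)\ge h(O)-H(\mathbf x)$. Adding $\ell(O)$ proves the third. □

**Theorem III.1** (Exact ratio of *ATCG*). *Let $\tau\in(0,1]$ and $c\in[0,1]$.*

*(a) On every instance of curvature at most $c$,*
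$$F(\mathbf x(1))\ge\big(\rho(\tau,c)-O(N^2/T)\big)\mathrm{OPT},$$
*with an absolute implied constant.*

*(b) For every $\varepsilon>0$ there is an instance of curvature at most $c$ on which, for every $T$, every feasible set of uploaded elements has value at most $(\rho(\tau,c)+\varepsilon)\mathrm{OPT}$.*

The proof is given in Appendix A. Part (b) bounds $F(\mathbf x(1))$ as well as the result of any rounding within the uploaded elements.

*Remark 1* (Comparison with earlier bounds). The function $(1-e^{-a})/a$ is strictly decreasing, so $\rho>1-e^{-\bar\tau}$ exactly when $c<1$. Running the analysis of [5] with a generic $\bar\tau$-approximate oracle gives $(1-e^{-c\bar\tau})/c$. This is also below $\rho$ when $c,\bar\tau<1$, because $a=c\bar\tau-(1-c)(1-\bar\tau)$. □

### B. Communication Cost of *ATCG*

Let $C^\star(N,\tau,c)$ be the supremum of the number of uploads over all horizons and all instances with $N$ agents and curvature at most $c$. For $\tau\le1-c$ it equals $N$ [1]. For $1-c<\tau<1$, put $\lambda=\ln(c/a)>0$.

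**Theorem III.2** (Worst-case communication). *Let $N\ge2$ and $1-c<\tau<1$.*

*(a) If $c=1$, then*
$$\frac{N^2}{8(1-\tau)}\le C^\star\le\frac{251N^2}{1-\tau}.$$

*(b) If $c<1$ and $\Gamma=[a(1-\tau)(1-c)]^{-1/2}$, then*
$$\frac{N(N-1)}{\lambda}\le C^\star\le N+\frac{N^2+2\Gamma N^{3/2}}{\lambda}.$$

The next two lemmas prove (b). Part (a) is completed in Appendix A.

**Lemma III.2** (Instances with many uploads). *Under the assumptions of Theorem III.2, $C^\star\ge N(N-1)/\lambda$. If $c=1$, then also $C^\star\ge N^2/4$.*

*Proof.* Take $m\ge\max\{N,(N-1)/\lambda\}$ sites, and give every agent one element at each site, listed in the same order. Let

$$
f(S)=(1-c)|S|+c\cdot\#\{\text{sites used by }S\}.\tag{1}
$$

All agents act identically. A site with common coordinate $x$ has gradient $1-c+c(1-x)^{N-1}$.

If all sites are activated, the first claim holds. Otherwise $M_i(t)=1$ throughout. A site is then raised only when $(1-x)^{N-1}\ge a/c$, which forces $x\le\lambda/(N-1)$. Each agent's final coordinates sum to one and are at most $\lambda/(N-1)+1/T$. Letting $T\to\infty$ proves the first claim.

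For the second, let $n=\lfloor N/2\rfloor$ and $\theta=2/\tau$. Give each of the first $n$ agents a single element. Every other agent has elements $0,\dots,n$. Its element $k$ covers a separate client of weight $\theta^{-k^2}$, which is also covered by the first $n-k$ single-element agents. Let $f$ be the covered weight.

Element $k$ has gradient $\theta^{-k^2}(1-t)^{n-k}$. At $1-t=\theta^{-2k}$, this is at least $\theta$ times every other gradient in its partition. For large $T$, every element is therefore activated, and $(N-n)(n+1)\ge N^2/4$. □

**Lemma III.3** (Spacing of activations). *Under the assumptions of Theorem III.2(b), each agent uploads at most $1+(N+2\Gamma\sqrt N)/\lambda$ elements.*

*Proof.* Suppose agent $i$ activates $j$ at time $t$, and its next activation is at $t'$. Then

$$
g_j(t')<\tau M_i(t')\le\tau M_i(t)=\tau g_j(t).\tag{2}
$$

Put $\eta(s)=g_j(s)-\ell_j\in[0,cf_j]$. Since $\ell_j\ge\frac{1-c}{c}\eta(t)$, inequality (2) gives

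$$
0\le\eta(t')<\tau\eta(t)-(1-\tau)\ell_j\le\frac ac\,\eta(t).
$$

In particular, $\eta(t)>(1-\tau)(1-c)f_j$. Let $t''<t'$ be the first time after $t$ at which $\eta=(a/c)\eta(t)$. On $[t,t'']$ we have $cf_j\le\Gamma^2\eta$.

Fix a time $s$ in this interval. Write $\eta(s)=\mathbb EX(R)$, where $X(R)=h(R\cup\{j\})-h(R\setminus\{j\})$ lies in $[0,cf_j]$. Define

$$I_u=\mathbb E\big[X(R\setminus\{u\})-X(R\cup\{u\})\big]\ge0 .$$

Nonnegativity of $X$ gives $(1-x_u)I_u\le\eta$. The centered indicators $\mathbf 1_{u\in R}-x_u$ are orthogonal, so Bessel's inequality gives

$$
\sum_ux_u(1-x_u)I_u^2\le\mathbb EX^2\le cf_j\eta\le\Gamma^2\eta^2 .
$$

Let $V$ be the set of $N$ elements being raised. By Cauchy–Schwarz and $x_u\le s$,

$$
-\eta'(s)=\sum_{u\in V}(1-x_u)I_u+\sum_{u\in V}x_uI_u
\le\Big(N+\Gamma\sqrt{\tfrac{N}{1-s}}\Big)\eta(s).
$$

The factor in parentheses thus has integral at least $\lambda$ over $[t,t'']$. Its integral over $[0,1]$ is $N+2\Gamma\sqrt N$, and different activations give disjoint intervals. □

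*Remark 2* (Other threshold policies). The conclusion of [1] proposes planning thresholds and activations in advance. Consider any deterministic policy under which agents with identical gradient histories act identically. On instance (1), $\mathrm{OPT}=N$, while $C$ uploads reach only $C/N$ sites. The output is worth at most $(1-c)N+cC/N$. Exceeding the ratio $1-c$ by $\varepsilon$ therefore costs at least $\varepsilon N^2/c$ uploads. □

### C. Optimal Performance Without Waste

We now consider all deterministic protocols and any budget $\kappa\ge1$. Let $\beta_\kappa=(1+1/\kappa)^{-\kappa}$, which decreases from $1/2$ to $1/e$.

> **Algorithm 2: Weighted round robin**
>
> Start with $S=\emptyset$. In round $r=1,\dots,\kappa$, set $\alpha_r=(1+1/\kappa)^{r-\kappa-1}$. Each agent $i$ in turn uploads, and adds to $S$, an element $j\in\mathcal P_i\setminus S$ maximizing $\alpha_rh(j\mid S)+\ell_j$.

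**Theorem III.3** (Limit for all deterministic protocols). *Let $N\ge4$, $\kappa\ge1$ and $c\in[0,1]$.*

*(a) Consider a deterministic protocol whose waste never exceeds $W$. There is a weighted coverage instance of curvature at most $c$, with $|\mathcal P_i|=2\kappa$ and all $f_j=1$, on which its output satisfies*

$$
\frac{f(S)}{\mathrm{OPT}}\le1-c\beta_\kappa+c\Big(\frac6{\sqrt N}+\frac{2W}N\Big).
$$

*(b) Suppose each $\mathcal P_i$ has at least $\kappa$ elements attaining $\max_{j\in\mathcal P_i}\ell_j$. Then Algorithm 2 has no waste and returns $f(S)\ge(1-c\beta_\kappa)\mathrm{OPT}$.*

The proof is given in Appendix B. The hypothesis of (b) always holds if $\kappa=1$ or $c=1$. As $N\to\infty$, the optimal deterministic waste-free ratio is therefore $1-c/2$ for unit budgets, and $1-\beta_\kappa$ for unrestricted curvature. The hypothesis also holds when singleton values are equal within each partition. On that class the theorem is tight for all $c$ and $\kappa$.

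*Remark 3* (Randomization). Greedy selection in a uniformly random order of the agents has no waste and has expected ratio at least $0.5096$ for $\kappa=1$ [18]. Hence (a) fails for randomized protocols. It follows that any deterministic protocol matching random-order greedy must discard $\Omega(N)$ uploads. □

*Remark 4* (Pareto structure). With $N$ uploads, Algorithm 2 halves the loss of *ATCG* at $\tau=1-c$. For $c=1$, *ATCG* needs $\tau\ge\ln2$ to match it. For small $c$ and $0\le\xi\le c$, expansion gives

$$\rho(1-\xi,c)=1-\frac c2-\frac\xi2+\frac{c^2}6+O(\xi c+c^3).$$

Matching $1-c/2$ thus requires $\xi\le c^2/3+O(c^3)$. By Theorem III.2, the worst-case cost is then at least $(3/c-O(1))N(N-1)$ uploads, which grows as the curvature falls. □

## IV. Numerical Evaluation

The table evaluates our formulas at the thresholds $0.3$ and $0.7$ used in [1], with $\kappa=1$. Its entries are worst-case values for large $N$ and $T$; no simulation is involved.

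| $c$ | $\tau$ | Bound of [1] | Exact *ATCG* ratio | *ATCG* uploads | Algorithm 2 ratio ($N$ uploads) |
|---|---|---|---|---|---|
| 1 | 0.3 | 0.259 | 0.259 | $\Theta(N^2)$ | 0.500 |
| 1 | 0.7 | 0.503 | 0.503 | $\Theta(N^2)$ | 0.500 |
| 0.8 | 0.3 | 0.259 | 0.285 | $0.48N^2$ | 0.600 |
| 0.8 | 0.7 | 0.503 | 0.551 | $2.13N^2$ | 0.600 |
| 0.5 | 0.3 | 0.393 | 0.500 | $N$ | 0.750 |
| 0.5 | 0.7 | 0.503 | 0.634 | $1.09N^2$ | 0.750 |

## V. Conclusion

For exact gradients and unit budgets, we determined the worst-case ratio and communication of *ATCG*. We also proved that deterministic protocols with $o(N)$ waste cannot asymptotically beat $1-c\beta_\kappa$, and matched this bound when $\kappa=1$ or $c=1$. It remains open whether the bound is attainable for $\kappa>1$ and $0<c<1$ with arbitrary singleton values. The optimal randomized waste-free ratio and the leading constant in Theorem III.2(a) are also left open.

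## Appendix

### A. Proofs of the Theorems on *ATCG*

**Proof of Theorem III.1(a).** Define

$$
\alpha(t)=1-\bar\tau\int_t^1e^{-a(1-s)}\,ds\in[0,1],\qquad
\Phi(t)=\alpha(t)F(\mathbf x(t))+(1-\alpha(t))L(\mathbf x(t)).
$$

Then $\alpha'=\bar\tau\alpha+(1-c)(1-\alpha)$. At the start of each step, Lemma III.1 bounds the right derivative:

$$
\Phi'=\alpha'H+\alpha\,\mathbf v^\top\nabla F+(1-\alpha)L(\mathbf v)
\ge\alpha'(H+M)\ge\alpha'\,\mathrm{OPT}.
$$

Singletons are feasible, so all first and second partial derivatives of $F$ and $H$ are at most $\mathrm{OPT}$ in absolute value. Also $|\alpha'|,|\alpha''|\le1$. Within a step, $\Phi'-\alpha'\mathrm{OPT}$ therefore changes by $O(N^2/T)\mathrm{OPT}$. Integrating, with $\Phi(0)=0$, $\Phi(1)=F(\mathbf x(1))$ and $\alpha(1)-\alpha(0)=\rho$, proves the claim. □

**Proof of Theorem III.1(b).** First suppose $a=0$. Let $\mathcal P_i=\{o_i,d_i\}$, and let $n_o,n_d$ count the two kinds of elements in $S$. For $\delta>0$, take

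$$f(S)=n_o+(1+\delta)\big[(1-c)n_d+c\min\{n_d,1\}\big].$$

Each agent activates $d_i$ first. Since $\tau\le1-c$, it activates nothing else. The uploaded elements are worth $(1+\delta)((1-c)N+c)$, while $\mathrm{OPT}\ge N$. Taking $\delta$ small and $N$ large settles this case.

*The instance for $a>0$.* Here $\bar\tau=\tau$. Choose a large integer $k\ge5$, and then a large multiple $N$ of $k$. Put

$$q=1-a/k,\qquad m_p=(1+5/k)q^p\le2 .$$

Let $\mathcal P_i=\{o_i,d_{i,0},\dots,d_{i,k}\}$, and call the $d_{i,p}$ *decoys*. Let $n_o$ count the elements $o_i$ in $S$, and let $n_p$ count its decoys of index $p$. Define

$$
Z(S)=a\sum_{p=0}^km_p\min\{n_p,N/k\},
$$

$$
f(S)=n_o+\Big(1-\frac{n_o}N\Big)Z(S)+\sum_{p=0}^km_p\big[(1-c)n_p+(1-\tau)\min\{n_p,1\}\big].
$$

We have $Z/N\le m_0(1-q^{k+1})$. This bound tends to $1-e^{-a}<c$, so $Z\le cN$ for large $k$. The marginal of $o_i$ is $1-Z/N$, and that of $d_{i,p}$ is

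$$
m_p\Big[1-c+(1-\tau)\mathbf 1_{n_p=0}+a\Big(1-\frac{n_o}N\Big)\mathbf 1_{n_p<N/k}\Big].
$$

These marginals are nonincreasing in $S$. They start at $1$ and $m_p$, and stay at least $1-c$ times these values. Hence $f$ is monotone and submodular with curvature at most $c$, and $\mathrm{OPT}\ge N$.

*The trajectory.* All agents act identically. Let $x_p$ be the common coordinate of decoy $p$, and put $x^*=1/(k+1)$. Note that $(1-1/k)/k<x^*<1/k$. While no $o_i$ is active, the law of large numbers gives the following two facts for large $N$.

- If $x_p\le x^*$, decoy $p$ has gradient at least
$$m_p\big[1-c+a\,\mathbb P(\mathrm{Bin}(N-1,x^*)<N/k)\big]\ge\tau m_{p+1}.$$
- If $x_p>x^*$, then $\mathbb E\min\{n_p,N/k\}\ge(1-1/k)N/k$.

We claim that the active set always consists of decoys $0,\dots,p$ for some $p$, with $x_{p'}>x^*$ for all $p'<p$. This holds after the first activation, since $m_0>1$. Whenever it holds, the second fact and $\frac ak\sum_{p'<p}m_{p'}=m_0-m_p$ give

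$$
g_{o_i}\le1-\Big(1-\frac1k\Big)(m_0-m_p)\le m_p-\frac3k<m_{p+1}.
$$

An inactive decoy $p'$ has gradient $m_{p'}\le m_{p+1}$. By the first fact, a new activation therefore requires $x_p>x^*$. If $p=k$, this would make the coordinates sum to more than one. If $p<k$, the activated element is decoy $p+1$. The claim follows, so no $o_i$ is ever uploaded.

*The value.* A feasible set of decoys has $\sum_pn_p\le N$ and

$$
f(S)\le2(k+1)+\sum_pm_p\big[\tau\min\{n_p,N/k\}+(1-c)(n_p-N/k)_+\big].
$$

Since $\tau q^k\ge\tau(1-a)\ge1-c$, we have $(1-c)m_0\le\tau m_k$. The sum is thus largest when $n_0=\dots=n_{k-1}=N/k$, and

$$
\frac{f(S)}{\mathrm{OPT}}\le\frac{2(k+1)}N+\tau m_0\frac{1-q^k}a .
$$

Letting $N\to\infty$ and then $k\to\infty$ gives $\rho(\tau,c)$. □

**Proof of Theorem III.2(a).** Here $\lambda=\ln(1/\tau)\ge1-\tau$. The lower bound follows from Lemma III.2: use $\lambda\le2(1-\tau)$ if $\tau\ge1/2$, and the bound $N^2/4$ otherwise.

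For the upper bound, fix an agent and write $M(t)$ for its largest gradient. Comparing the probabilities of each set shows that, for any set function $X\ge0$ and $t\le t'<1$,

$$
\mathbb E_{\mathbf x(t')}X\ge\mathbb E_{\mathbf x(t)}X\cdot\prod_u\frac{1-x_u(t')}{1-x_u(t)}.\tag{A.1}
$$

For $t'\le1/2$ the product is at least $e^{-2N(t'-t)}$. Inequality (2) holds for every $c$, so at most $1+N/\lambda$ activations occur in $[0,1/2]$. Near $t=1$, gradients can decay arbitrarily fast, and we instead track their degree as polynomials in $z=1-t$.

*Polynomial representation.* Let $t\in[1/2,1)$. Call $u$ *heavy* if $x_u(1)>3/4$, and *light* otherwise. There are at most $N$ heavy elements, and each has $x_u(t)>1/4$.

For heavy $u$, put $s_u=1-x_u(1)$. Let $r_u(t)\le\min\{z,s_u\}$ be the amount of time in $[t,1]$ that its owner spends raising other elements. Then

$$
1-x_u(t)=\omega_u(t)(z+s_u),\qquad \omega_u=1-\frac{r_u}{z+s_u}\in[\tfrac12,1].
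$$

If $s_u=0$, then $\omega_u=1$. Otherwise $1-\omega_u$ is the product of $r_u/s_u$ and $s_u/(z+s_u)$, two monotone functions with values in $[0,1]$. In both cases $\ln\omega_u$ has total variation at most $4$.

Let $\mu[t,t']$ be the sum of the total variations on $[t,t']$ of $\ln(1-x_u)$ for light $u$, and of $\ln x_u$ and $\ln\omega_u$ for heavy $u$. Since $-\ln(1-x)\le2x$ for $0\le x\le3/4$, its total on $[1/2,1)$ is at most $(2+\ln4+4)N\le8N$.

Condition on which heavy elements lie in $R$, and expand the factors $z+s_u$. Applying (A.1) and monotonicity to the light coordinates gives

$$
g_j(t)=\sum_{d=0}^Np_{j,d}(t)z^d,\qquad
0\le e^{-\mu[t,t']}p_{j,d}(t)\le p_{j,d}(t')\le e^{\mu[t,t']}p_{j,d}(t).\tag{A.2}
$$

*Mean degrees.* Let the activations after time $1/2$ occur at $t_1<\dots<t_n$, with elements $j_1,\dots,j_n$. Write $z_k=1-t_k$ and $\mu_{k,l}=\mu[t_k,t_l]$. The activation test is strict, so $g_{j_k}(t_k)=M(t_k)>0$. Define independent random integers $d_k$ by

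$$
\mathbb P(d_k=d)=\frac{p_{j_k,d}(t_k)z_k^d}{M(t_k)},\qquad D_k=\mathbb Ed_k\in[0,N].
$$

For $k<l$ and $\zeta=z_l/z_k$, (A.2) gives

$$
\tau M(t_l)\ge g_{j_k}(t_l)\ge e^{-\mu_{k,l}}M(t_k)\,\mathbb E\zeta^{d_k},
$$

$$
M(t_k)\ge g_{j_l}(t_k)\ge e^{-\mu_{k,l}}M(t_l)\,\mathbb E\zeta^{-d_l}.
$$

Multiplying yields $\mathbb E\zeta^{d_k-d_l}\le\tau e^{2\mu_{k,l}}$. By Jensen's inequality,

$$
D_l\le D_k+2\mu_{k,l}\qquad\text{whenever }z_l\le z_k/e.\tag{A.3}
$$

Call $k<n$ *quiet* if $\mu_{k,k+1}\le\lambda/4$. At most $32N/\lambda$ indices $k<n$ are not quiet. Bernoulli's inequality $\zeta^d\ge1-d(1-\zeta)$ holds for every integer $d$, so each quiet $k$ satisfies

$$
\Big(1-\frac{z_{k+1}}{z_k}\Big)(D_k-D_{k+1})\ge1-\sqrt\tau\ge\frac{1-\tau}2.\tag{A.4}
$$

*Counting quiet indices.* Set $k_0=1$, and let $k_{b+1}$ be the least $k$ with $z_k\le z_{k_b}/e$. Let $k_B$ be the last index so defined. Block $b$ consists of the indices $k_b\le k<k_{b+1}$, and the last block of $k_B\le k<n$.

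In each block, $\sum_k(1-z_{k+1}/z_k)\le2$. Indeed, the last term is at most one, and the others sum to at most one because $1-\zeta\le\ln(1/\zeta)$.

For $1\le b\le B-2$ and $k$ in block $b$, two applications of (A.3) give

$$
D_k-D_{k+1}\le\Delta_b:=D_{k_{b-1}}-D_{k_{b+2}}+2\mu_{k_{b-1},k_{b+2}},
$$

and a third gives $\Delta_b\ge0$. For the at most three remaining blocks, use $\Delta_b=N$. Telescoping gives $\sum_b\Delta_b\le3N+48N+3N=54N$.

By (A.4), block $b$ has at most $4\Delta_b/(1-\tau)$ quiet indices. The agent therefore uploads at most

$$
2+\frac{33N}\lambda+\frac{216N}{1-\tau}\le\frac{251N}{1-\tau}
$$

elements. Summing over the agents completes the proof. □

### B. Proof of the Limit for General Protocols and Budgets

**Proof of Theorem III.3(a).** Give each agent $2\kappa$ elements, and put

$$m=\lfloor\sqrt N\rfloor,\qquad \varepsilon=1/m,\qquad \delta=\varepsilon(1-\varepsilon)/\kappa .$$

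We construct $f(S)=(1-c)|S|+c\,\varphi(S)$ while the protocol runs.

*The adversary.* It keeps a number $w_i$ for each agent, initially $1$. An agent is *alive* while $w_i\ge\varepsilon$. Let $E_t$ be the set of the first $t$ uploads. When agent $i_t$ makes the $t$-th upload $u_t$, the adversary acts as follows.

1. It sets $q_t=w_{i_t}$.
2. Among the alive agents other than $i_t$, it lets $V_t$ be $m$ agents with the fewest uploads, or all of them if fewer than $m$ exist.
3. It decreases $w_i$ by $\delta q_t$ for each $i\in V_t$.
4. It defines a random set $\Xi_t$. This set contains $u_t$. Independently for each $i\in V_t$, it also contains at most one element of $\mathcal P_i\setminus E_t$, each with probability $\delta$. It contains nothing else.

The numbers $w_i$ stay nonnegative because $\delta q_t\le\varepsilon$. Step 4 is well defined because $2\kappa\delta\le1$. After $t\ge0$ uploads, the adversary reports

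$$
\varphi(S)=\sum_{s\le t}q_s\,\mathbb P(\Xi_s\cap S\ne\emptyset)+w_i(t)\,|S\setminus E_t|
\qquad(S\subseteq E_t\cup\mathcal P_i).\tag{B.1}
$$

These values depend only on the uploads so far.

When the protocol stops, continue with arbitrary uploads from agents that have fewer than $\kappa$, until every agent has at least $\kappa$. Let $E$ be the final uploaded set and $w_i^{\rm fin}$ the final numbers. Let $O$ consist of the elements outside $E$ whose owners made exactly $\kappa$ uploads.

*A single function realizes all views.* Fix $s$ and condition on $\Xi_s\setminus O$. An element of $O$ can lie in $\Xi_s$ only if its owner is in $V_s$. Its conditional probability is then at most $\delta/(1-\kappa\delta)\le\delta/(1-\varepsilon)$. These probabilities sum to at most $m\kappa\delta/(1-\varepsilon)=1$.

We can therefore define $\Xi'_s$ to agree with $\Xi_s$ outside $O$ and to contain at most one element of $O$, with the same conditional probabilities. Both sets contain at most one element of $O\cap\mathcal P_i$. Their intersections with $E\cup\mathcal P_i$ thus have the same law, for every $i$. Define, for all $S\subseteq\mathcal P$,

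$$
\varphi(S)=\sum_sq_s\,\mathbb P(\Xi'_s\cap S\neq\emptyset)+\sum_iw_i^{\rm fin}\,|(S\cap\mathcal P_i)\setminus E|.\tag{B.2}
$$

This is a weighted coverage function.

To check (B.1), take $S\subseteq E_t\cup\mathcal P_i$. We may replace each $\Xi'_s$ by $\Xi_s$, so the terms with $s\le t$ agree. For $s>t$, the set $\Xi_s$ avoids $E_t$ and contains at most one element of $\mathcal P_i$. The rest of (B.2) is therefore additive over $u\in S\setminus E_t$.

Until it is uploaded, such an element collects $\delta q_s$ exactly when $w_i$ decreases by that amount. It then collects the remaining value of $w_i$, either at its upload or through the last sum in (B.2). Its total is $w_i(t)$, which proves (B.1).

The simulated run is thus the protocol's actual run on $f$. Taking $t=0$ shows that all singletons have value $1$, so $f$ has curvature at most $c$.

*The optimum.* The output has at most $\kappa$ elements per agent. Hence at most $W$ uploads come after an agent's $\kappa$-th, and $|O|\ge\kappa(N-W)$. By construction, $\varphi$ is additive on $O$. Extending $O$ to a feasible set of size $\kappa N$ gives

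$$
\mathrm{OPT}\ge\kappa N(1-cW/N).\tag{B.3}
$$

*The uploaded value.* For $l\le\kappa$, let $y_l$ be the sum of $q_s$ over the steps that are some agent's $l$-th upload. Put $Y_l=y_1+\dots+y_l$. Then $\varphi(E)=\sum_sq_s\le Y_\kappa+W$.

Fix $l$. Call a step *early* if, just before it, more than $m$ alive agents have fewer than $l$ uploads. The early steps form an initial segment. Let $Q$ be the sum of their values $q_s$.

In an early step, $V_s$ consists of $m$ agents whose $l$-th upload is still to come. Each decrease of their numbers lowers the value of that upload, so

$$
y_l\le N-m\delta Q=N-(1-\varepsilon)Q/\kappa .
$$

After the early steps, at most $m$ alive agents have fewer than $l$ uploads, and every other such agent has $w_i<\varepsilon$. The later steps therefore contribute at most $\kappa(m+\varepsilon N)\le2\varepsilon\kappa N$ to $Y_l$. Thus $Q\ge Y_l-2\varepsilon\kappa N$. Using $Y_l\le\kappa N$, we obtain

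$$
Y_l-Y_{l-1}\le N'-Y_l/\kappa,\qquad N'=(1+3\varepsilon)N .
$$

Equivalently, $(1+1/\kappa)(\kappa N'-Y_l)\ge\kappa N'-Y_{l-1}$. Iterating from $Y_0=0$ gives $Y_\kappa\le(1-\beta_\kappa)\kappa N'$. The output therefore satisfies

$$
f(S)\le(1-c)\kappa N+c\,\varphi(E)\le\kappa N\big(1-c\beta_\kappa+3c\varepsilon+cW/N\big).
$$

Let $\sigma=f(S)/\mathrm{OPT}\le1$. By (B.3), $f(S)\ge\kappa N(\sigma-cW/N)$. Combining the two bounds with $\varepsilon\le2/\sqrt N$ proves (a). □

**Proof of Theorem III.3(b).** Let $S_r$ be the set after round $r$. When agent $i$ acts in that round, its best score is at least $\alpha_rh(o\mid S_r)+\ell_o$ for every $o\in\mathcal P_i$. If $o$ is still available, this follows from submodularity. Otherwise $h(o\mid S_r)=0$, and by hypothesis an element with the largest $\ell_j$ is still available.

Apply this to the at most $\kappa$ elements of an optimal set $O$ in each partition, and sum over the agents:

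$$
\alpha_r\big(h(S_r)-h(S_{r-1})\big)+\ell(S_r\setminus S_{r-1})
\ge\frac1\kappa\Big[\alpha_r\big(h(O)-h(S_r)\big)+\ell(O)\Big].
$$

Since $\alpha_{r+1}=(1+1/\kappa)\alpha_r$, this reads

$$
\alpha_{r+1}h(S_r)-\alpha_rh(S_{r-1})+\ell(S_r\setminus S_{r-1})
\ge(\alpha_{r+1}-\alpha_r)h(O)+\frac{\ell(O)}\kappa .
$$

Summing over $r$, with $\alpha_1=\beta_\kappa$ and $\alpha_{\kappa+1}=1$, gives

$$f(S_\kappa)\ge\mathrm{OPT}-\beta_\kappa h(O)\ge(1-c\beta_\kappa)\mathrm{OPT}.\qquad\square$$
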